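\documentclass[11pt,reqno]{amsart}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E\,}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\dv}{\mathrm d}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title[Entropy monotonicity at high temperature]{Entropy monotonicity at high temperature and an addition theorem for Dirichlet means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
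In the high temperature limit $N\beta/2\to c$, sums and corners of $\beta$-matrices are described by the Markov-Krein correspondence, and the entropy of a spectrum is its Shannon entropy plus $c$ times its free entropy. We prove two monotonicity theorems for measures with a finite logarithmic moment. For $c\ge(\sqrt{73}-3)/8\approx0.693$, the entropy is non-decreasing along the central limit theorem, and the entropy power is fractionally superadditive. For every $c>0$, the normalised entropy power is non-decreasing under taking corners. These are the high temperature counterparts of theorems of Artstein-Ball-Barthe-Naor, Shlyakhtenko and Shlyakhtenko-Tao. Both follow from an addition theorem for the characteristic function of the mean of a Dirichlet process. It yields a Hoeffding decomposition in the first range of $c$, and we show that this decomposition fails for $0<c\le1/12$.
\end{abstract}

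\maketitle

\section{Introduction and Main results}

\subsection{Overview}

Consider a virtual $\beta$-matrix of size $N$ whose empirical spectral measure tends to $\rho$, and let $N\beta/2\to c\in(0,\infty)$. Its rank-one multivariate Bessel function then converges, under suitable assumptions, to the Fourier transform of a second measure $\rho^{(c)}$, the Markov-Krein transform of $\rho$~\cite{MP22,BGCG22}. Zhang~\cite{Zhang25} extended this to heavy-tailed spectra for $c>1$, using the description of $\rho^{(c)}$ as the law of the mean of a Dirichlet process.

The two basic operations on matrices become simple in these terms~\cite{MP22,BGCG22}. Adding independent matrices convolves the measures $\rho^{(c)}$. This defines an operation $\oplus_c$ on spectra, which interpolates between the classical ($c=0$) and the free ($c=\infty$) convolution. Mergny~\cite{Mergny26} recently proved that it preserves probability measures. Taking a principal corner of relative size $b/c$ leaves $\rho^{(c)}$ unchanged and lowers the parameter from $c$ to $b$.

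One expects both operations to move a spectrum steadily towards the Gaussian one. The quantity which should record this is the entropy that governs $\beta$-ensembles at high temperature~\cite{ABG12},
\begin{equation}\label{chi}
\chi_c(\rho):=h(\rho)+c\,\Sigma(\rho),\qquad h(\rho):=-\int r\log r\,\dv x,\quad \Sigma(\rho):=\iint\log|x-x'|\,\rho(\dv x)\rho(\dv x').
\end{equation}
Here $r$ is the density of $\rho$, and $h(\rho)=-\infty$ if there is none.

At the two ends of the temperature scale this expectation is confirmed by well-known theorems. For $c=0$, the entropy power inequality~\cite{Stam59} compares $n$ summands with $2n$ summands. Shannon's problem of comparing $n$ with $n+1$ was solved much later by Artstein, Ball, Barthe and Naor~\cite{ABBN04}, and extended to subset sums in~\cite{MB07,MG19}. For $c=\infty$, the inequalities for two summands are in~\cite{SV96,Voiculescu98}, Shannon's problem was solved by Shlyakhtenko~\cite{Shlyakhtenko07}, and monotonicity under corners is due to Shlyakhtenko and Tao~\cite{ST22}. For real-rooted polynomials, which formally correspond to negative integers $c$, the inequalities for two summands and for corners are proved in~\cite{GVSS26}.

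These proofs use conditional expectations on a joint probability space, matrix models, or hyperbolic polynomials. The definition of $\oplus_c$ supplies none of them. In fact the Hoeffding decomposition, which underlies the classical and free solutions of Shannon's problem, turns out to be false for small $c>0$. We use instead the \emph{posterior} laws of the Dirichlet process. The paper has three aims:
\begin{itemize}
\item to solve Shannon's problem at high temperature for $c\ge c_*$, where $c_*\approx0.693$;
\item to prove monotonicity of entropy under corners for all $c>0$;
\item to establish an addition theorem and a Bochner theorem for the Fourier transform of $\rho^{(c)}$, from which both results follow.
\end{itemize}

\subsection{Preliminaries and main results}

\subsubsection{Measures and convolutions}

Let $\V$ be the set of probability measures $\rho$ on $\R$ with $\int\log(1+x^2)\rho(\dv x)<\infty$. For $c>0$ and $\rho\in\V$, let $D_{c\rho}$ be the Dirichlet process with parameter $c\rho$~\cite{Ferguson73}. Its mean $M=\int x\,D_{c\rho}(\dv x)$ converges absolutely almost surely, and its law $\rho^{(c)}$ satisfies~\cite{CR90,LR04}
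\begin{equation}\label{MK}
F(z):=\E(z-M)^{-c}=\exp\left(-c\int\log(z-x)\rho(\dv x)\right),\qquad z\in\C\setminus\R.
\end{equation}
The map $\rho\mapsto\rho^{(c)}$ is injective and commutes with affine maps. We denote its image by $\V_c$, and put $\rho^{(0)}:=\rho$. By~\cite[Theorem 1.4]{Mergny26}, for $\rho,\sigma\in\V$ there is a unique $\rho\oplus_c\sigma\in\V$ with
\[
(\rho\oplus_c\sigma)^{(c)}=\rho^{(c)}*\sigma^{(c)}.
\]
Let $\gamma_t=\gamma_{c,t}\in\V$ be the measure for which $\gamma_t^{(c)}$ is the normal law $\mathrm N(0,t)$; its existence is recalled in Section~\ref{s3.2}. Translates of the measures $\gamma_t$, $t>0$, are called \emph{$c$-Gaussian}.

\subsubsection{Entropy power and Fisher information}

Let $c\ge0$, with $\chi_0=h$. On $\V$ the entropy $\chi_c$ takes values in $[-\infty,\infty)$, and a dilation by $a>0$ adds $(1+c)\log a$ to it. The \emph{entropy power} is
\[
\NN_c(\rho):=\exp\left(\frac{2}{1+c}\big(\chi_c(\rho)-\chi_c(\gamma_{c,1})\big)\right),
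\]
so that $\NN_c(\gamma_t)=t$ and $\NN_0=e^{2h}/(2\pi e)$. For $f\in C^1_b$, that is, $f$ and $f'$ bounded and continuous, put
\[
L_\rho f:=\int f'\,\dv\rho+c\iint f[x,x']\,\rho(\dv x)\rho(\dv x'),\qquad f[x,x']:=\frac{f(x)-f(x')}{x-x'},
\]
with $f[x,x]=f'(x)$. The \emph{Fisher information} $\Phi_c(\rho)\in(0,\infty]$ is the least constant such that $|L_\rho f|^2\le\Phi_c(\rho)\int|f|^2\dv\rho$ for all such $f$. When it is finite, $L_\rho f=\int\xi f\,\dv\rho$ for a real \emph{score} $\xi\in L^2(\rho)$, and $\Phi_c(\rho)=\int\xi^2\dv\rho$. We normalise it as $J_c:=\Phi_c/(1+c)$.

\subsubsection{Main results}

Throughout the paper,
\[
c_*:=\frac{\sqrt{73}-3}{8}=0.6930\ldots
\]

\begin{theorem}[Sums]\label{thm_sum}
Let $c\ge c_*$.
\begin{enumerate}
\item Let $\rho_1,\ldots,\rho_n\in\V$. For non-empty $S\subset[n]=\{1,\ldots,n\}$ let $\rho_S$ be the $\oplus_c$-sum of the $\rho_i$, $i\in S$. If the weights $w_S\ge0$ satisfy $\sum_{S\ni i}w_S\le1$ for every $i$, then
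\begin{equation}\label{frac}
\NN_c(\rho_{[n]})\ge\sum_Sw_S\,\NN_c(\rho_S),\qquad \frac1{J_c(\rho_{[n]})}\ge\sum_S\frac{w_S}{J_c(\rho_S)}.
\end{equation}
\item Let $\rho\in\V$, and let $\bar\rho_n$ be the dilation of $\rho^{\oplus_cn}$ by $n^{-1/2}$. Then for every $n\ge1$,
\begin{equation}\label{mono}
\chi_c(\bar\rho_{n+1})\ge\chi_c(\bar\rho_n),\qquad J_c(\bar\rho_{n+1})\le J_c(\bar\rho_n).
\end{equation}
If $\chi_c(\bar\rho_n)>-\infty$, the first inequality is an equality exactly when $\rho$ is $c$-Gaussian. If $\rho$ is centred, has variance $(1+c)\sigma^2$, and $\chi_c(\rho)>-\infty$, then $\chi_c(\bar\rho_n)\to\chi_c(\gamma_{\sigma^2})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Corners]\label{thm_corner}
Let $0<b<c$ and $\rho\in\V$. There is a unique $\rho^{c\to b}\in\V$ with $(\rho^{c\to b})^{(b)}=\rho^{(c)}$, and
\begin{equation}\label{corner}
\NN_b(\rho^{c\to b})\ge\NN_c(\rho),\qquad J_b(\rho^{c\to b})\le J_c(\rho).
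\end{equation}
If $\NN_c(\rho)>0$, the first inequality is an equality exactly when $\rho$ is $c$-Gaussian. The same holds for $b=0$ and $\rho^{c\to0}:=\rho^{(c)}$, provided that $\rho^{(c)}\in\V$.
\end{theorem}

The last proviso holds whenever $\rho$ has a finite first moment. The case $b=0$ is a sharp lower bound for the Shannon entropy of the mean of a Dirichlet process, namely $e^{2h(\rho^{(c)})}\ge2\pi e\,\NN_c(\rho)$.

To state the result behind both theorems, let $\varphi$ be a characteristic function. For $u,v\in\R$ and $y\in[0,1]$ put
\begin{equation}\label{P}
P(y)=P(u,v;y):=\varphi(p)\overline{\varphi(q)},\qquad\text{where}\quad p-q=u-v,\quad pq=yuv.
\end{equation}
The two solutions $(p,q)$ and $(-q,-p)$ are real and give the same value. Thus $P$ joins $P(0)=\varphi(u-v)$ to $P(1)=\varphi(u)\overline{\varphi(v)}$. Let $Y_c$ have density $cy^{c-1}$ on $[0,1]$, let $Y_0=0$, and put
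\[
\Gamma_c(u,v):=\E P(u,v;Y_c),\qquad p_k(y)=p_k^{(c)}(y):={}_2F_1(-k,k+c-1;c;y).
\]
We write $K\succeq0$ if the kernel $K(u,v)$ is positive semi-definite on $\R$.

\begin{theorem}[Bochner theorem and addition theorem]\label{thm_add}
Let $c>0$, and let $\eta$ be a probability measure with characteristic function $\varphi$.
\begin{enumerate}
\item $\eta\in\V_c$ if and only if $\Gamma_c\succeq0$.
\item If $\eta=\rho^{(c)}$ with $\rho$ compactly supported, there are kernels $\Pi_k\succeq0$, given by~\eqref{Pi}, such that for all $u,v\in\R$,
\begin{equation}\label{add}
P(u,v;y)=\sum_{k\ge0}\Pi_k(u,v)\,p_k(y)\qquad\text{uniformly in }y\in[0,1].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item We do not know whether Theorem~\ref{thm_sum} holds for $0<c<c_*$; see Section~\ref{s4.1}.
\item The variables $(u-v,uv)$ in~\eqref{P} go back to Bondesson's hyperbolic complete monotonicity~\cite{Bondesson92}. Kloster~\cite{Kloster26} uses them in this Fourier form to characterise Thorin's class.
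\end{enumerate}
\end{remark}

\subsubsection{Strategy of the proofs}\

\smallskip\noindent\emph{Step I.} We identify $\Gamma_c$ with the Gram kernel of the posterior characteristic functions of $M$ given one sample from $D_{c\rho}$.

\smallskip\noindent\emph{Step II.} A variance is a mean square difference, and the difference of two one-sample posteriors is expressed by a two-sample posterior. The latter is again a Dirichlet mean, with parameter $c+2$. Iterating gives~\eqref{add}.

\smallskip\noindent\emph{Step III.} Under $\oplus_c$ the functions $P$ are multiplied, and under corners they do not change. The variance inequalities we need thus reduce to the signs of integrals of the polynomials $p_k$. The constant $c_*$ comes from Gasper's theorem on products of Jacobi polynomials~\cite{Gasper70}.

\smallskip\noindent\emph{Step IV.} We pass from variances to Fisher information by duality, and then to entropy along the heat flow. This follows the classical scheme of~\cite{Stam59,Barron86,MB07,MG19}.

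\subsubsection{Organisation of the paper}

Section~\ref{s2} proves Theorem~\ref{thm_add}, and Section~\ref{s3} proves Theorems~\ref{thm_sum} and~\ref{thm_corner}. Section~\ref{s4} contains the counterexample for small $c$. The de Bruijn identity for $\chi_c$ is proved in the Appendix.

\section{Dirichlet process and the addition theorem}\label{s2}

In this section $c>0$ and $\rho\in\V$. Unless stated otherwise, $\varphi$ is the characteristic function of $M\sim\rho^{(c)}$. We write $G(z)=\int(z-x)^{-1}\rho(\dv x)$, so that $F'=-cGF$.

\subsection{Posterior means}\label{s2.1}

We use three standard facts~\cite{Ferguson73}. The image of a Dirichlet process under a measurable map is the Dirichlet process of the image parameter. The process $D_{c\rho+\delta_x}$ has the law of $(1-Y_c)\delta_x+Y_cD_{c\rho}$, with $Y_c$ independent of $D_{c\rho}$. If $\rho$ has finite variance, then $\rho^{(c)}$ has the same mean and has variance $\Var(\rho)/(1+c)$.

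Let $M_{x_1\ldots x_k}$ be the mean of $D_{c\rho+\delta_{x_1}+\cdots+\delta_{x_k}}$, and let $\varphi_{x_1\ldots x_k}$ be its characteristic function. Its law belongs to $\V_{c+k}$.

\begin{lemma}\label{lem_post}
For $u\ne0$,
\begin{gather}
\varphi_x'(u)=ix\varphi_x(u)+\frac cu\big(\varphi(u)-\varphi_x(u)\big),\label{ode}\\
\int\varphi_x(u)\rho(\dv x)=\varphi(u),\qquad \varphi_x(u)-\varphi_{x'}(u)=\frac{iu(x-x')}{c+1}\varphi_{xx'}(u),\label{diff}\\
L_\rho\big(x\mapsto\varphi_x(u)\big)=iu\varphi(u).\label{Lphi}
\end{gather}
\end{lemma}

\begin{proof}
By conjugation we may take $u>0$. The second fact above gives
\[
u^ce^{-iux}\varphi_x(u)=c\int_0^ue^{-isx}\varphi(s)s^{c-1}\dv s .
\]
This implies~\eqref{ode}, and also $|\partial_x\varphi_x(u)|\le u$. For $a>0$ and $\im z<0$ put
\[
\mathcal L_a\psi(z):=\frac{i^a}{\Gamma(a)}\int_0^\infty u^{a-1}e^{-iuz}\psi(u)\dv u .
\]
This transform is injective on continuous functions of polynomial growth. It sends $e^{ium}$ to $(z-m)^{-a}$, and $\mathcal L_a[iu\psi]=a\mathcal L_{a+1}\psi=-(\mathcal L_a\psi)'$. By~\eqref{MK},
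\begin{equation}\label{Lap}
\mathcal L_c\varphi=F,\qquad \mathcal L_{c+1}\varphi_x=\frac{F}{z-x},\qquad \mathcal L_{c+2}\varphi_{xx'}=\frac{F}{(z-x)(z-x')}.
\end{equation}
After applying $\mathcal L_{c+1}$, the three identities in~\eqref{diff} and~\eqref{Lphi} read
\[
FG=-\frac{F'}c,\qquad \frac F{z-x}-\frac F{z-x'}=\frac{(x-x')F}{(z-x)(z-x')},\qquad F\,(cG^2-G')=\frac{F''}c,
\]
and all three are true.
\end{proof}

Let $\rho^{[R]}$ be the image of $\rho$ under the map $x\mapsto\max(-R,\min(x,R))$. Applying this map to the Dirichlet process shows that the means $M$ and $M_{x_1\ldots x_k}$ built from $\rho^{[R]}$ converge in law to those built from $\rho$ as $R\to\infty$. We refer to this as \emph{truncation}.

\subsection{A Plancherel formula and the Bochner theorem}

\begin{proposition}\label{prop_planch}
For all $u,v\in\R$,
\begin{equation}\label{planch}
\int\varphi_x(u)\overline{\varphi_x(v)}\,\rho(\dv x)=\Gamma_c(u,v).
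\end{equation}
\end{proposition}

\begin{proof}
For $uv=0$ this follows from~\eqref{diff}. Otherwise let $s_0$ be one of $u,v$ with the smaller modulus, and put
\[
p=u-s,\qquad q=v-s,\qquad y=\frac{pq}{uv}.
\]
As $s$ moves from $0$ to $s_0$, the sum $p+q$ does not change sign, so $y$ moves monotonically from $1$ to $0$. Also $\dv y/\dv s=-y(1/p+1/q)$. When we differentiate using~\eqref{ode}, the terms containing $ix$ cancel, and
\[
\frac{\dv}{\dv s}\Big[y^c\varphi_x(p)\overline{\varphi_x(q)}\Big]=-cy^c\left[\frac{\varphi(p)\overline{\varphi_x(q)}}p+\frac{\varphi_x(p)\overline{\varphi(q)}}q\right].
\]
The right side is bounded by the integrable function $cy^c(1/|p|+1/|q|)$. By~\eqref{diff} its $\rho$-integral is $P(y)\,\dv(y^c)/\dv s$. Integrating from $0$ to $s_0$ gives~\eqref{planch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_add}(1)]
Necessity is~\eqref{planch}. Conversely, let $\varphi$ be the characteristic function of $\eta$, assume $\Gamma_c\succeq0$, and put $F=\mathcal L_c\varphi=\int(z-m)^{-c}\eta(\dv m)$. For $u,v>0$ the change of variables above gives
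\[
(uv)^c\,\Gamma_c(u,v)=c\int_0^{\min(u,v)}(p+q)(pq)^{c-1}\varphi(p)\overline{\varphi(q)}\,\dv s .
\]
Hence for $\im z=-\varepsilon<0$,
\[
0\le\int_0^\infty\!\!\int_0^\infty(uv)^c\,\Gamma_c(u,v)e^{-iuz}\overline{e^{-ivz}}\,\dv u\,\dv v=\frac{c\,\Gamma(c)^2}{\varepsilon}\,\re\big(iF'(z)\overline{F(z)}\big).
\]
So the meromorphic function $G:=-F'/(cF)$ has $\im G\ge0$ in the lower half-plane. It therefore has no poles, and $F$ has no zeros. By dominated convergence, $z^cF(z)\to1$ and $zG(z)\to1$ as $z=-iR$, $R\to\infty$. By Nevanlinna's theorem $G$ is the Cauchy transform of a probability measure $\rho$.

We conclude as in~\cite[Lemma 3.3]{Mergny26}. Integrating $F'/F=-cG$ from $-i$ to $-iR$ gives
\[
\frac c2\int\log\frac{1+x^2}{1+x^2/R^2}\,\rho(\dv x)=\log\frac{R^c|F(-iR)|}{|F(-i)|},
\]
so $\rho\in\V$ by monotone convergence. Now $F$ and the right side of~\eqref{MK} have the same logarithmic derivative and the same asymptotics, so they are equal. Since $\mathcal L_c$ is injective, $\eta=\rho^{(c)}$.
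\end{proof}

\subsection{The polynomials \texorpdfstring{$p_k$}{pk}}

The polynomial $p_k$ has degree $k$, and $p_0=1$. For $k\ge1$, Euler's transformation and Rodrigues' formula give
\begin{equation}\label{rod}
p_k(y)=(1-y)Q_{k-1}(y)=\frac{y^{1-c}}{(c)_{k-1}}\frac{\dv^{k-1}}{\dv y^{k-1}}\Big[y^{c+k-2}(1-y)^k\Big].
\end{equation}
Here $Q_n={}_2F_1(-n,n+c+1;c;y)$ are the orthogonal polynomials for the weight $y^{c-1}(1-y)$ on $[0,1]$. The leading coefficient of $Q_n$ has sign $(-1)^n$.

\begin{lemma}\label{lem_jac}
Let $j,k\ge1$.
\begin{enumerate}
\item $\displaystyle\E p_k(yY_c)-p_k(y)=\frac{k(k+c-1)}{c(c+1)}\,y\,p_{k-1}^{(c+2)}(y)$.
\item For $0\le b\le c$, $\displaystyle(1+b)\,\E p_k(Y_b)=\frac{k!\,(c-b)_{k-1}}{(c)_{k-1}(b+2)_{k-1}}\ge0$.
\item $\E p_j(Y_c)p_k(Y_c)$ is positive if $|j-k|\le1$, and zero otherwise.
\item If $c\ge c_*$, then $\E p_{k_1}(Y_c)\cdots p_{k_n}(Y_c)\ge0$ for all $n$ and all $k_1,\ldots,k_n$.
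\end{enumerate}
\end{lemma}

\begin{proof}
(1) The operator on the left multiplies $y^m$ by $-m/(c+m)$. Compare coefficients.

(2) For $b=0$ both sides equal $1$. For $b>0$, insert~\eqref{rod} and integrate by parts $k-1$ times. The boundary terms vanish, and
\[
\E p_k(Y_b)=\frac{(c-b)_{k-1}}{(c)_{k-1}}\,b\int_0^1y^{b-1}(1-y)^k\dv y=\frac{(c-b)_{k-1}\,k!}{(c)_{k-1}(b+1)_k}.
\]

(3) Let $j\le k$. The expectation is $c$ times the inner product of $(1-y)Q_{j-1}$ and $Q_{k-1}$ for the weight $y^{c-1}(1-y)$. It vanishes if $k\ge j+2$, and it is positive if $k=j$. If $k=j+1$, the two polynomials have the same degree and leading coefficients of the same sign, so it is positive.

(4) We use the following theorem of Gasper~\cite{Gasper70}. Let $\alpha,\alpha'>-1$, $a=\alpha+\alpha'+1$ and $d=\alpha-\alpha'$. If $d\ge0$ and
\begin{equation}\label{gasper}
a(a+5)(a+3)^2-(a^2-7a-24)d^2\ge0,
\end{equation}
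then the product of any two of the Jacobi polynomials ${}_2F_1(-k,k+a;\alpha+1;y)$, $k\ge0$, is a linear combination of these polynomials with non-negative coefficients.

Take $\alpha=c-1$ and let $\alpha'\downarrow-1$. Then $d\to c$, and the left side of~\eqref{gasper} tends to $4(c+1)(4c^2+3c-4)$, which is positive for $c>c_*$. The Jacobi polynomials tend to the $p_k$, which form a basis, so the linearisation coefficients converge. Thus every product of the $p_k$ is a non-negative combination of the $p_l$ if $c>c_*$, and by continuity also if $c=c_*$. Now apply (2) with $b=c$.
\end{proof}

\subsection{Proof of the addition theorem}

Let the support of $\rho$ have finite diameter $\ell$. A superscript $xx'$ will denote an object built from the parameter $c+2$ and the measure $(c\rho+\delta_x+\delta_{x'})/(c+2)$. For $x,x'$ in the support of $\rho$, this measure has the same support as $\rho$. Define recursively
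\begin{equation}\label{Pi}
\Pi_0:=\varphi(u)\overline{\varphi(v)},\qquad \Pi_k:=\frac{c\,uv}{2k(k+c-1)(c+1)}\iint(x-x')^2\,\Pi_{k-1}^{xx'}\,\rho(\dv x)\rho(\dv x').
\end{equation}
By induction $\Pi_k\succeq0$.

\begin{proof}[Proof of Theorem~\ref{thm_add}(2)]
Let $(p,q)$ be as in~\eqref{P}. Since $P(p,q;y')=P(u,v;yy')$, Proposition~\ref{prop_planch} and~\eqref{diff} give
\begin{equation}\label{rec}
\E P(yY_c)-P(y)=\frac12\iint(\varphi_x-\varphi_{x'})(p)\,\overline{(\varphi_x-\varphi_{x'})(q)}\,\rho(\dv x)\rho(\dv x')=y\tilde P(y),
\end{equation}
where
\[
\tilde P:=\frac{uv}{2(c+1)^2}\iint(x-x')^2P^{xx'}\rho(\dv x)\rho(\dv x').
\]
We solve~\eqref{rec} for $P$. The function $A(y)=\E P(yY_c)=cy^{-c}\int_0^yP(t)t^{c-1}\dv t$ satisfies $yA'=c(P-A)$. So $A'=-c\tilde P$, and $P=A-y\tilde P$ becomes
\[
P=P(1)+\mathcal I_c\tilde P,\qquad \mathcal I_cf(y):=f(1)-yf(y)+c\int_y^1f(t)\dv t .
\]
The same computation applied to Lemma~\ref{lem_jac}(1), together with $p_k(1)=0$, gives
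\[
\mathcal I_c\,p_{k-1}^{(c+2)}=\frac{c(c+1)}{k(k+c-1)}\,p_k^{(c)},\qquad k\ge1 .
\]
Therefore the remainders $E_m:=P-\sum_{k<m}\Pi_kp_k$ satisfy, for $m\ge1$,
\[
E_m=\frac{uv}{2(c+1)^2}\iint(x-x')^2\,\mathcal I_cE_{m-1}^{xx'}\,\rho(\dv x)\rho(\dv x').
\]
We have $|E_0|\le1$, and $\mathcal I_c$ has norm at most $c+2$ on $C[0,1]$. Hence
\[
\sup_{0\le y\le1}|E_m(y)|\le\prod_{j=0}^{m-1}\frac{|uv|\,\ell^2\,(c+2j+2)}{2(c+2j+1)^2}\longrightarrow0\qquad\text{as }m\to\infty.\qedhere
\]
\end{proof}

\section{Proof of the main theorems}\label{s3}

\subsection{Variance inequalities}\label{s3.1}

Let $\G$ be the space of functions $g(m)=\int e^{ium}\nu(\dv u)$, where $\nu$ is a complex measure with all absolute moments finite. For a continuous kernel $K$ of polynomial growth put
\[
K[g]:=\iint K(u,v)\,\nu(\dv u)\overline{\nu(\dv v)}.
\]
Then $K\succeq0$ implies $K[g]\ge0$, and $(uvK)[g]=K[g']$. We will often use Schur's theorem that products of positive semi-definite kernels are positive semi-definite.

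For $\rho\in\V$ and $g\in\G$ define
\[
T_kg(x_1,\ldots,x_k):=\E g(M_{x_1\ldots x_k}),\qquad V_{c,\rho}(g):=\Var_\rho(T_1g),
\]
with $T_1g=g$ if $c=0$. The function $T_kg$ is symmetric. By Proposition~\ref{prop_planch}, or directly if $c=0$,
\begin{equation}\label{VC}
V_{c,\rho}(g)=C_c[g],\qquad C_c:=\Gamma_c-P(1)\succeq0.
\end{equation}
Let $c>0$ and $f=T_1g$. Identity~\eqref{diff}, applied to $c\rho$ and to $c\rho+\delta_{x_1}$, expresses the divided differences of $f$ as
\begin{equation}\label{divdiff}
T_2g'=(c+1)f[x_1,x_2],\qquad T_3g''=(c+1)(c+2)f[x_1,x_2,x_3].
\end{equation}
For the cases of equality we will need the remainder
\[
\mathcal R(g):=\iiint(x_1-x_2)^2\,\big|T_3g'(x_1,x_2,x_3)-T_2g'(x_1,x_2)\big|^2\,\dv\rho^{\otimes3}.
\]
Below $\kappa$ denotes positive constants which depend only on $b$ and $c$. For compactly supported $\rho$,
\begin{equation}\label{Pi12}
\Pi_1=(1+c)C_c,\qquad \Pi_1[g]=\kappa\iint(x_1-x_2)^2|T_2g'|^2\dv\rho^{\otimes2},\qquad \Pi_2[g]\ge\kappa\mathcal R(g).
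\end{equation}
The two identities follow from~\eqref{Pi} and from~\eqref{rec} at $y=1$. For the inequality, note that $\Pi_1^{x_1x_2}[g']/(c+3)$ is the variance of $T_3g'(x_1,x_2,\cdot)$ under a measure which dominates $c\rho/(c+2)$, and that the corresponding mean is $T_2g'(x_1,x_2)$.

\begin{proposition}\label{prop_corner}
Let $0\le b<c$ and $\rho\in\V$. If $b>0$, then $\rho^{(c)}\in\V_b$. For all $g\in\G$,
\begin{equation}\label{varcorner}
(1+b)V_{b,\rho^{c\to b}}(g)\ge(1+c)V_{c,\rho}(g)+\kappa\mathcal R(g).
\end{equation}
\end{proposition}

\begin{proof}
Build both $C_b$ and $C_c$ from the characteristic function of $\rho^{(c)}$. If $\rho$ is compactly supported, then~\eqref{add} and Lemma~\ref{lem_jac}(2) give
\[
(1+b)C_b-(1+c)C_c=\sum_{k\ge2}\frac{k!\,(c-b)_{k-1}}{(c)_{k-1}(b+2)_{k-1}}\,\Pi_k\succeq\kappa\Pi_2 .
\]
For general $\rho$, truncation shows that the left side is positive semi-definite. By~\eqref{Pi12} and Fatou's lemma its value at $g$ is at least $\kappa\mathcal R(g)$. In particular $\Gamma_b=P(1)+C_b\succeq0$, so Theorem~\ref{thm_add}(1) gives $\rho^{(c)}\in\V_b$ for $b>0$. Now~\eqref{varcorner} follows from~\eqref{VC}.
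\end{proof}

Next let $\rho_1,\ldots,\rho_n\in\V$, and let $M_i\sim\rho_i^{(c)}$ be independent, with associated functions $P_i$. For $g\in\G$ and non-empty $S\subset[n]$ put
\[
g_S(m):=\E g\Big(m+\sum_{i\notin S}M_i\Big),\qquad v_S(g):=V_{c,\rho_S}(g_S).
\]
Note that $g_S\in\G$. When $c=0$, $v_S(g)$ is the variance of the conditional expectation of $g(M_1+\cdots+M_n)$ given the summands in $S$, and the next theorem is Hoeffding's decomposition~\cite{Hoeffding48}.

\begin{theorem}[Hoeffding decomposition]\label{thm_hoeff}
Let $c\ge0$, and for $A\subset[n]$ put
\[
H_A:=\E\Big[\prod_{i\in A}\big(P_i(Y_c)-P_i(1)\big)\Big]\prod_{i\notin A}P_i(1).
\]
Then
\begin{equation}\label{hoeff}
v_S(g)=\sum_{\emptyset\ne A\subset S}H_A[g].
\end{equation}
If $|A|\le2$, then $H_A\succeq0$. If $c=0$ or $c\ge c_*$, then $H_A\succeq0$ for all $A$.
\end{theorem}

\begin{proof}
The function $P$ associated with $\rho_S$ is $\prod_{i\in S}P_i$. By~\eqref{VC}, $v_S(g)$ is therefore the value at $g$ of the kernel
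\[
\E\Big[\prod_{i\in S}P_i(Y_c)-\prod_{i\in S}P_i(1)\Big]\prod_{i\notin S}P_i(1)=\sum_{\emptyset\ne A\subset S}H_A .
\]
For $c=0$ each factor $P_i(0)-P_i(1)$ is a covariance kernel. For $c>0$ we may assume by truncation that the $\rho_i$ are compactly supported. Writing $\Pi_{i,k}$ for the kernels of $\rho_i$, we obtain from~\eqref{add}
\begin{equation}\label{HA}
H_A=\lim_{m\to\infty}\ \sum_{k\in\{1,\ldots,m\}^A}\E\Big[\prod_{i\in A}p_{k_i}(Y_c)\Big]\prod_{i\in A}\Pi_{i,k_i}\prod_{i\notin A}P_i(1).
\end{equation}
In the stated cases the expectations are non-negative, by Lemma~\ref{lem_jac}(2)--(4).
\end{proof}

\subsection{Fisher information}\label{s3.2}

We use the following approximation. Every $f\in C^1_c$ is the limit, uniformly together with its derivative, of linear combinations of the resolvents $(z-x)^{-1}$, $z\in\C\setminus\R$. Indeed, one may take Riemann sums of its Poisson integral. By a cut-off, every $f\in C^1_b$ is a bounded pointwise limit, together with its derivative, of functions in $C_c^1$.

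\begin{lemma}\label{lem_dual}
Let $c\ge0$, $\rho\in\V$ and $M\sim\rho^{(c)}$. Then $L_\rho T_1g=\E g'(M)$ for $g\in\G$, and
\begin{equation}\label{dual}
\frac1{\Phi_c(\rho)}=\inf\big\{V_{c,\rho}(g):\ g\in\G,\ \E g'(M)=1\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{Lphi}, and is trivial for $c=0$. Since $L_\rho$ annihilates constants, the infimum $I$ in~\eqref{dual} is at least $1/\Phi_c(\rho)$. Conversely, $I|L_\rho f|^2\le\int|f|^2\dv\rho$ for all $f\in T_1\G$. The function $g=(z-\cdot)^{-c-1}$ lies in $\G$, and $T_1g=F(z)/(z-x)$ with $F(z)\ne0$. So $T_1\G$ contains all linear combinations of resolvents. By the approximation above the inequality extends to $C_b^1$, and $I\le1/\Phi_c(\rho)$.
\end{proof}

The inequalities for $J$ in our theorems now follow. Proposition~\ref{prop_corner} gives the existence of $\rho^{c\to b}$ and, with~\eqref{dual}, the second inequality in~\eqref{corner}. For~\eqref{frac}, let $\E g'(M_1+\cdots+M_n)=1$. Each $g_S$ is then admissible in~\eqref{dual} for $\rho_S$. Since $\sum_{S\supset A}w_S\le1$ for $A\ne\emptyset$, Theorem~\ref{thm_hoeff} gives for $c\ge c_*$
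\[
\sum_S\frac{w_S}{\Phi_c(\rho_S)}\le\sum_Sw_Sv_S(g)=\sum_{A\ne\emptyset}\Big(\sum_{S\supset A}w_S\Big)H_A[g]\le v_{[n]}(g).
\]
Taking the infimum over $g$ proves the second inequality in~\eqref{frac}.

Two further bounds hold for all $c\ge0$:
\begin{equation}\label{basic}
J_c(\rho\oplus_c\sigma)\le J_c(\rho),\qquad J_c(\gamma_t)\le1/t .
\end{equation}
The first follows from $v_{\{1\}}\le v_{\{1,2\}}$, which uses only the sets with $|A|\le2$. For the second, the law $\mathrm N(0,t)$ has $P(y)=P(1)e^{tuv(1-y)}$. Expanding the exponential gives $C_c\succeq t\,uvP(1)/(1+c)$. By Theorem~\ref{thm_add}(1) this shows that $\gamma_t$ exists, and by~\eqref{dual} it gives the bound.

\subsection{Entropy}\label{s3.3}

We say that $\sigma_n\to\sigma$ \emph{in $\V$} if these measures belong to $\V$, converge weakly, and $\int\log(1+x^2)\dv\sigma_n\to\int\log(1+x^2)\dv\sigma$. The next two statements are proved in the Appendix.

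\begin{lemma}\label{lem_cont}
Let $c\ge0$ and $\sigma_n,\sigma\in\V$.
\begin{enumerate}
\item If $c>0$ and $\sigma_n^{(c)}\to\sigma^{(c)}$ weakly, then $\sigma_n\to\sigma$ in $\V$.
\item If $\sigma_n\to\sigma$ in $\V$, then $\limsup\chi_c(\sigma_n)\le\chi_c(\sigma)$. If also $\sup_nJ_c(\sigma_n)<\infty$, then $\chi_c(\sigma_n)\to\chi_c(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proposition}[de Bruijn identity]\label{prop_db}
Let $c\ge0$ and $\rho\in\V$. For $T>0$ one has $\NN_c(\rho\oplus_c\gamma_T)>0$ and
\begin{equation}\label{db}
\log\NN_c(\rho)=\log\NN_c(\rho\oplus_c\gamma_T)-\int_0^TJ_c(\rho\oplus_c\gamma_t)\,\dv t .
\end{equation}
Moreover $\NN_c(\rho\oplus_c\gamma_T)/T\to1$ as $T\to\infty$, so that
\begin{equation}\label{db2}
\log\NN_c(\rho)=\lim_{T\to\infty}\Big(\log T-\int_0^TJ_c(\rho\oplus_c\gamma_t)\,\dv t\Big).
\end{equation}
\end{proposition}

\begin{proof}[Proof of the first inequality in~\eqref{corner}]
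We have $(\rho\oplus_c\gamma_{c,t})^{c\to b}=\rho^{c\to b}\oplus_b\gamma_{b,t}$. Insert the second inequality of~\eqref{corner} into~\eqref{db2}.
\end{proof}

\begin{proof}[Proof of the first inequality in~\eqref{frac}]
We add Gaussian summands as in~\cite{MB07,MG19}. By approximation from below, we may assume that the weights are multiples of $1/r$ for an integer $r$. List each set $S$ exactly $rw_S$ times, and omit the sets with $\NN_c(\rho_S)=0$. This gives sets $S_1,\ldots,S_m$ which cover each index at most $r$ times, and we may assume $m\ge1$. Put
\[
a_k=\NN_c(\rho_{S_k}),\qquad a=\frac1r\sum_ka_k,\qquad \tau_k=\frac{a_k}a .
\]
We must show that $\NN_c(\rho_{[n]})\ge a$. By~\eqref{basic} and~\eqref{db2} we have $\NN_c(\rho_{[n]})\ge a_k$ for each $k$. So we may assume that all $\tau_k\le1$.

Since $\sum_k\tau_k=r$, the vector $\tau$ is a convex combination $\sum_B\lambda_B\mathbf 1_B$ of indicators of $r$-element sets $B\subset[m]$. For each $B$ with $\lambda_B>0$, introduce a new summand $\gamma_{\lambda_Bt}$ and add it to the sets $S_k$ with $k\in B$. Each summand is still covered at most $r$ times. Put $j(t)=J_c(\rho_{[n]}\oplus_c\gamma_t)$ and $j_k(t)=J_c(\rho_{S_k}\oplus_c\gamma_t)$. The second inequality in~\eqref{frac} and the Cauchy-Schwarz inequality give
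\[
j(t)\le\Big(\frac1r\sum_k\frac1{j_k(\tau_kt)}\Big)^{-1}\le\frac1r\sum_k\tau_k^2\,j_k(\tau_kt).
\]
Therefore
\[
\log T-\int_0^Tj\,\dv t\ge\sum_k\frac{\tau_k}r\Big(\log(\tau_kT)-\int_0^{\tau_kT}j_k\,\dv t-\log\tau_k\Big).
\]
By~\eqref{db2}, the left side tends to $\log\NN_c(\rho_{[n]})$ and the right side to $\sum_k(\tau_k/r)\log(a_k/\tau_k)=\log a$.
\end{proof}

\begin{proof}[Proof of~\eqref{mono} and of the convergence]
For~\eqref{mono}, apply~\eqref{frac} to $n+1$ copies of $\rho$, with weight $1/n$ on each set of size $n$, and rescale.

Under the assumptions of the last statement of Theorem~\ref{thm_sum}, the classical central limit theorem gives $\bar\rho_n^{(c)}\to\mathrm N(0,\sigma^2)$. By Lemma~\ref{lem_cont} and~\eqref{basic}, $\limsup\NN_c(\bar\rho_n)\le\sigma^2$, and $\NN_c(\bar\rho_n\oplus_c\gamma_T)\to\sigma^2+T$ for $T>0$. The measure $\bar\rho_n\oplus_c\gamma_t$ is the $n$-th normalised sum of $\rho\oplus_c\gamma_t$. So~\eqref{mono} and~\eqref{db} give
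\[
\liminf_n\log\NN_c(\bar\rho_n)\ge\log(\sigma^2+T)-\int_0^TJ_c(\rho\oplus_c\gamma_t)\,\dv t .
\]
The integral is finite because $\NN_c(\rho)>0$. Let $T\to0$.
\end{proof}

\subsection{Cases of equality}

Equality clearly holds for $c$-Gaussian measures. Conversely, suppose that equality holds, with finite entropies, in the first inequality of~\eqref{mono} or of~\eqref{corner}. By~\eqref{db2}, the corresponding inequality for $J$ is then an equality for $\rho\oplus_c\gamma_t$, for almost every $t>0$. If one such measure is $c$-Gaussian, then so is $\rho$: divide the characteristic functions, and note that $\rho$ is not a point mass. We may therefore assume that $J_c(\rho)<\infty$ and that equality holds for $J$.

By Lemma~\ref{lem_reg}, $\rho$ has no atoms. Let $\xi$ be its score. We use two observations.
\begin{enumerate}
\item[(a)] If $\rho$ has finite variance, then $\int x\xi\,\dv\rho=1+c$. This follows by approximating $f(x)=x$ in $L_\rho f=\int\xi f\dv\rho$.
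\item[(b)] If $\sigma\in\V$ and $1/J_c(\sigma)=\Var(\sigma^{(c)})\in(0,\infty)$, then $\sigma$ is $c$-Gaussian. Indeed, \eqref{corner} with $b=0$ shows that $\sigma^{(c)}$ attains equality in the classical Cram\'er-Rao inequality.
\end{enumerate}

\smallskip\noindent\emph{Corners.} Choose $g_k\in\G$ with $\E g_k'(M)=1$ and $V_{b,\rho^{c\to b}}(g_k)\to1/\Phi_b(\rho^{c\to b})$. By~\eqref{varcorner} and~\eqref{dual}, $V_{c,\rho}(g_k)\to1/\Phi_c(\rho)$ and $\mathcal R(g_k)\to0$. Let $f_k$ be $T_1g_k$ minus its mean. Since $\int\xi f_k\dv\rho=1$, we get $f_k\to\xi/\Phi_c(\rho)$ in $L^2(\rho)$. By~\eqref{divdiff}, along a subsequence,
\[
T_3g_k'(x_1,x_2,x_3)\to\frac{c+1}{\Phi_c(\rho)}\,\xi[x_1,x_2]\qquad\rho^{\otimes3}\text{-almost everywhere}.
\]
The left side is symmetric. Hence $\xi[x_1,x_2]=\xi[x_1,x_3]$ almost everywhere, and $\xi$ is affine. As $\xi$ is centred and non-zero, $\rho$ has finite variance. By (a), $\Phi_c(\rho)=(1+c)^2/\Var(\rho)$, and (b) applies. This completes the proof of Theorem~\ref{thm_corner}.

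\smallskip\noindent\emph{Sums.} Take $n+1$ copies of $\rho$, with sum $\sigma$. We first claim that for $g\in\G$,
\begin{equation}\label{H12}
H_{\{1,2\}}[g]\ge\frac{\kappa}{\Phi_c(\rho)}\iiint(x_1-x_2)^2\,\big|T_3g_{\{1\}}''\big|^2\,\dv\rho^{\otimes3}.
\end{equation}
For compactly supported $\rho_1$ and $\rho_2$, formulas~\eqref{HA}, \eqref{Pi12} and Lemma~\ref{lem_jac}(3) give
\[
H_{\{1,2\}}\succeq\kappa\,(\Pi_{1,1}+\Pi_{1,2})\,\big(\E P_2(Y_c)-P_2(1)\big)\prod_{i>2}P_i(1).
\]
By truncation this holds for $\rho_2=\rho$. In that case $\E P_2(Y_c)-P_2(1)\succeq uvP_2(1)/\Phi_c(\rho)$ by~\eqref{dual}. So $H_{\{1,2\}}[g]\ge\kappa(\Pi_{1,1}+\Pi_{1,2})[g_{\{1\}}']/\Phi_c(\rho)$. We insert~\eqref{Pi12} and use $|\alpha|^2\le2|\alpha-\alpha'|^2+2|\alpha'|^2$. Removing the truncation of $\rho_1$ by Fatou's lemma proves~\eqref{H12}.

Now let $g_k$ be a minimising sequence in~\eqref{dual} for $\sigma$. By the assumed equality, $\frac1n\sum_{|S|=n}v_S(g_k)\ge1/\Phi_c(\sigma)$. Hence
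\[
\sum_{A\ne\emptyset}\frac{|A|-1}nH_A[g_k]=v_{[n+1]}(g_k)-\frac1n\sum_{|S|=n}v_S(g_k)\to0,
\]
and $H_A[g_k]\to0$ whenever $|A|\ge2$. Let $f_k$ be $T_1(g_k)_{\{1\}}$ minus its mean. By the parallelogram law $v_{[n+1]}(g_k-g_l)\to0$ as $k,l\to\infty$. Since $v_{\{1\}}\le v_{[n+1]}$, the $f_k$ converge in $L^2(\rho)$ to a centred function $f$, and
\[
\int\xi f\,\dv\rho=1,\qquad \frac1{\Phi_c(\sigma)}=(n+1)\int|f|^2\dv\rho .
\]
By~\eqref{H12} and~\eqref{divdiff}, $f[x_1,x_2,x_3]=0$ almost everywhere, so $f$ is affine. Thus $\rho$ has finite variance, and by (a) the slope of $f$ is $1/(1+c)$. It follows that
\[
\frac1{J_c(\sigma)}=\frac{(n+1)\Var(\rho)}{1+c}=\Var(\sigma^{(c)}).
\]
By (b), $\varphi^{n+1}$ is a Gaussian characteristic function, and hence so is $\varphi$. This completes the proof of Theorem~\ref{thm_sum}.\qed

\section{Discussions}\label{s4}

\subsection{Small values of \texorpdfstring{$c$}{c}}\label{s4.1}

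The numbers $H_A[g]$ are determined by the variances $v_S(g)$ through~\eqref{hoeff}, so their signs are a property of $\oplus_c$ itself. They are non-negative at $c=0$ and for $c\ge c_*$. Some restriction in between is necessary.

\begin{proposition}
Let $0<c\le1/12$, $\rho_i=\frac12(\delta_{-1}+\delta_1)$ for all $i$, and $g(m)=e^{i\pi m}$. Then $H_{[n]}[g]<0$ for all sufficiently large odd $n$.
\end{proposition}

\begin{proof}
Here $M$ is symmetric, and $1-M^2$ has the $\mathrm{Beta}(c/2,1/2)$ law. Since $0\le1-|M|\le1-M^2$,
\[
-\varphi(\pi)=\E\cos\big(\pi(1-|M|)\big)\ge1-\frac{\pi^2}2\,\frac{c(c+2)}{(c+1)(c+3)}>0.74 .
\]
So $a:=\varphi(\pi)^2>1/2$, and $\varphi$ has a zero in $(0,\pi)$. We have $H_{[n]}[g]=\E\Delta(Y_c)^n$, where $\Delta(y)=\varphi(\pi\sqrt y)^2-a$. The continuous function $\Delta$ has minimum $-a$ and maximum $1-a<a$, and $Y_c$ has full support in $[0,1]$. Hence the large odd moments are negative.
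\end{proof}

This is not a counterexample to~\eqref{mono}, whose proof uses only the non-negativity of the sum $\sum_{A\ne\emptyset}(|A|-1)H_A[g]$. Shannon's problem for $0<c<c_*$ remains open, as does the exact range of $c$ in Theorem~\ref{thm_hoeff}.

\subsection{Comparison with \texorpdfstring{\cite{Mergny26}}{Mergny}}

Mergny derives the existence of $\oplus_c$ from a convolution theorem for prestarlike functions. In the same spirit, the inclusion $\V_c\subset\V_b$ in Proposition~\ref{prop_corner} is the counterpart on the real line of the classical inclusion between prestarlike classes~\cite{Ruscheweyh82}. The addition theorem gives a different route to both facts. For $n=2$, the proof that $H_A\succeq0$ does not use the existence of $\oplus_c$, and $\sum_AH_A$ is the kernel $\Gamma_c$ of $\rho_1^{(c)}*\rho_2^{(c)}$. So Theorem~\ref{thm_add}(1) recovers the additive part of his theorem. Our entropy inequalities use the finer information that the individual components of this kernel are positive.

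\appendix

\section{Proofs in Section~\ref{s3.3}}

Throughout, $c\ge0$. Let $\mathcal Hr(x)=\mathrm{p.v.}\int r(x')(x-x')^{-1}\dv x'$, so that $\|\mathcal Hr\|_2=\pi\|r\|_2$. Recall that $\Phi_0=\int r'^2/r$ is the classical Fisher information.

\begin{lemma}\label{lem_reg}
For $\sigma\in\V$, $\Phi_c(\sigma)<\infty$ if and only if $\Phi_0(\sigma)<\infty$. In that case $\sigma$ has a density $r\in H^1(\R)$, the entropy $\chi_c(\sigma)$ is finite, and
\[
\|r\|_\infty\le\tfrac12\Phi_c(\sigma)^{1/2},\qquad\Phi_0(\sigma)\le(1+\pi c)^2\Phi_c(\sigma),\qquad \xi r=-r'+2c\,r\,\mathcal Hr .
\]
\end{lemma}

\begin{proof}
For $0\le\theta\in C_c$ take $f(x)=\int_{-\infty}^x\theta-\frac12\int_\R\theta$. As $f$ is non-decreasing,
\[
\int\theta\,\dv\sigma\le L_\sigma f\le\tfrac12\Phi_c(\sigma)^{1/2}\int\theta\,\dv x .
\]
This gives the bound on $r$, also for $c=0$. If $r$ is bounded, then $\chi_c(\sigma)>-\infty$. Moreover, antisymmetry gives $\iint f[x,x']\,\dv\sigma^{\otimes2}=2\int f\,\mathcal Hr\,\dv\sigma$, and $\|\mathcal Hr\|_{L^2(\sigma)}\le\pi\|r\|_\infty$. So $\Phi_c^{1/2}$ and $\Phi_0^{1/2}$ differ by at most $2\pi c\|r\|_\infty$, and the formula for $\xi$ follows. Finally $\int r'^2\le\|r\|_\infty\Phi_0(\sigma)$.
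\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_cont}]
(1) The functions $F_n$ and $F_n'$ of~\eqref{MK} converge pointwise, and hence so do the Cauchy transforms $-F_n'/(cF_n)$. Also $\log|F_n(i)|=-\frac c2\int\log(1+x^2)\dv\sigma_n$.

(2) Let $q(x)=1/(\pi(1+x^2))$, and let $\mathrm{KL}$ denote relative entropy. Then
\begin{align*}
h(\sigma)&=-\mathrm{KL}(\sigma\,|\,q)-\int\log q\,\dv\sigma,\\
\Sigma(\sigma)&=\iint\log\frac{|x-x'|}{\sqrt{(1+x^2)(1+x'^2)}}\,\dv\sigma^{\otimes2}+\int\log(1+x^2)\,\dv\sigma .
\end{align*}
In each line the first term is non-positive and weakly upper semi-continuous, which proves the first claim.

If the $J_c(\sigma_n)$ are bounded, Lemma~\ref{lem_reg} shows that the densities $r_n$ are bounded by a constant $K$ and are bounded in $H^1$. They therefore converge pointwise to the density of $\sigma$. We have $-q\le r_n\log(r_n/q)\le r_n\log(K/q)$, and
\[
r_n(x)r_n(x')\big|\log|x-x'|\big|\le Kr_n(x)\log^+\frac1{|x-x'|}+\frac{r_n(x)r_n(x')}2\log\big((1+x^2)(1+x'^2)\big).
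\]
These bounds converge pointwise, and their integrals converge to the integrals of their limits. The generalised dominated convergence theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_db}]
Put $\mu_t=\rho\oplus_c\gamma_t$ and $\mu_0=\rho$. By~\eqref{basic}, $J_c(\mu_t)\le\min(J_c(\rho),1/t)$. In particular $\NN_c(\mu_t)>0$ for $t>0$.

\smallskip\noindent\emph{Step I: the equation.} Fix an interval $[s,T]$ on which $J_c(\mu_t)$ is bounded. Let $r_t$ and $\xi_t$ be the density and the score of $\mu_t$. For $c>0$, the function $F$ associated with $\mu_t$ solves $\partial_tF=\frac12F''$. Hence $\partial_tG=-\frac12(cG^2-G')'$, and this also holds for $c=0$. It says that for every resolvent $f$,
\[
\int f\,\dv\mu_{t_2}-\int f\,\dv\mu_{t_1}=\frac12\int_{t_1}^{t_2}L_{\mu_t}f'\,\dv t=\frac12\int_{t_1}^{t_2}\!\!\int f'\xi_tr_t\,\dv x\,\dv t .
\]
By the approximation in Section~\ref{s3.2}, the two outer expressions agree for all $f\in C_b^1$. Thus $\partial_tr_t=-\frac12\partial_x\omega_t$ with $\omega_t=\xi_tr_t$. By Lemma~\ref{lem_reg}, $r_t$ is bounded in $H^1$ and $\omega_t$ is bounded in $L^1\cap L^2$.

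\smallskip\noindent\emph{Step II: the derivative of the entropy.} Let $B_\varepsilon(r)=(r+\varepsilon)\log(1+r/\varepsilon)-r$. It satisfies $B_\varepsilon(0)=B_\varepsilon'(0)=0$ and $B_\varepsilon''=1/(r+\varepsilon)\le1/\varepsilon$. The chain rule for functions in $L^2(H^1)$ with time derivative in $L^2(H^{-1})$ gives
\[
\int B_\varepsilon(r_T)\dv x-\int B_\varepsilon(r_s)\dv x=\frac12\int_s^T\!\!\int\frac{\xi_tr_tr_t'}{r_t+\varepsilon}\,\dv x\,\dv t .
\]
Here $\int B_\varepsilon(r)=\int r\log(r+\varepsilon)-\log\varepsilon-1+\int\varepsilon\log(1+r/\varepsilon)$, and the last integrand is at most $r$. The integrand on the right is dominated by $|\xi_tr_t'|$, which is integrable by the Cauchy-Schwarz inequality. Letting $\varepsilon\downarrow0$ gives
\[
h(\mu_T)-h(\mu_s)=-\frac12\int_s^T\!\!\int\xi_tr_t'\,\dv x\,\dv t .
\]
Next write $\hat\sigma(u)=\int e^{iux}\dv\sigma$. For $\sigma\in\V$, Frullani's integral and monotone convergence give
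\begin{equation}\label{frullani}
\Sigma(\sigma)=\lim_{\varepsilon\downarrow0}\frac12\iint\log\big((x-x')^2+\varepsilon^2\big)\dv\sigma^{\otimes2}=\lim_{\varepsilon\downarrow0}\Big(\log\varepsilon+\int_0^\infty e^{-\varepsilon u}\big(1-|\hat\sigma(u)|^2\big)\frac{\dv u}u\Big).
\end{equation}
By Step I, $\partial_t\hat r_t=\frac12iu\hat\omega_t$. Since $\widehat{\mathcal Hr}=i\pi\,\mathrm{sgn}(u)\hat r$, dominated convergence and Plancherel's theorem yield
\[
\Sigma(\mu_T)-\Sigma(\mu_s)=-\int_s^T\!\!\int_0^\infty\re\big(i\hat\omega_t\overline{\hat r_t}\big)\dv u\,\dv t=\int_s^T\!\!\int\xi_tr_t\,\mathcal Hr_t\,\dv x\,\dv t .
\]
Combining the two formulas with Lemma~\ref{lem_reg}, we obtain
\begin{equation}\label{dbs}
\chi_c(\mu_T)-\chi_c(\mu_s)=\frac12\int_s^T\Phi_c(\mu_t)\,\dv t .
\end{equation}
This holds for all $s>0$, and also for $s=0$ if $J_c(\rho)<\infty$.

\smallskip\noindent\emph{Step III: the end points.} Each convergence in $\V$ below follows from Lemma~\ref{lem_cont}(1) if $c>0$, and from dominated convergence if $c=0$.

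As $s\downarrow0$ we have $\mu_s\to\rho$ in $\V$, so $\limsup\chi_c(\mu_s)\le\chi_c(\rho)$. For the reverse inequality let $\sigma_\varepsilon=\rho*\mathrm N(0,\varepsilon)$. Then $J_c(\sigma_\varepsilon)<\infty$ by Lemma~\ref{lem_reg}. Also $\chi_c(\sigma_\varepsilon)\ge\chi_c(\rho)$, by the concavity of $h$ and by~\eqref{frullani}. So~\eqref{dbs} gives $\chi_c(\sigma_\varepsilon\oplus_c\gamma_s)\ge\chi_c(\rho)$. For $c>0$, apply the map $(x,z)\mapsto x+\sqrt\varepsilon z$ to the Dirichlet process with parameter $c\rho\otimes\mathrm N(0,1)$ to see that $\sigma_\varepsilon^{(c)}\to\rho^{(c)}$. Thus $\sigma_\varepsilon\oplus_c\gamma_s\to\mu_s$ in $\V$, and $\chi_c(\mu_s)\ge\chi_c(\rho)$ by Lemma~\ref{lem_cont}(2). Letting $s\downarrow0$ in~\eqref{dbs} now proves~\eqref{db}.

Finally, the dilation of $\mu_T$ by $T^{-1/2}$ has $J_c\le1$ and converges to $\gamma_1$ in $\V$ as $T\to\infty$. By Lemma~\ref{lem_cont}(2), $\NN_c(\mu_T)/T\to1$.
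\end{proof}

\end{document}
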